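\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title{Tilted Sampling by Pointwise Inequalities:\\
A Short Proof of Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tilted sampling, a learner uses bandit feedback to imitate the Gibbs
distribution of an unknown reward. Pedramfar and Ravanbakhsh bounded the regret
of optimistic sampling, of posterior sampling, and of every rule that stays
within the confidence bounds, in both directions of the KL divergence. We give a
short proof of their main theorem, with explicit constants. The sum of the two
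divergences between Gibbs densities $p$ and $q$ equals $\int(p-q)(h+\lambda)$,
where $h$ is the scaled reward error and $\lambda$ is an arbitrary constant. Each
estimate the theorem needs follows by choosing $\lambda$ and bounding the
integrand at a single point. One inequality then serves both optimism and
posterior sampling, and the forward divergence needs no separate argument.
\end{abstract}

\section{Introduction}

A bandit algorithm is usually judged by how quickly it settles on a best action.
A generative model tuned against a reward $f$ has a different task: its outputs
should follow a reference measure reweighted by $e^{\beta f}$. When $f$ is
unknown, this distribution can be learned with regret that is polylogarithmic in
the horizon for standard reward classes~\cite{zhao,wu,mas}.

Pedramfar and Ravanbakhsh~\cite{pr} call the problem \emph{tilted sampling} and
analyze it for general action spaces and reward classes. Their main
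theorem~\cite[Theorem~5]{pr} concerns Upper Confidence Sampling (UCS), Thompson
Sampling for Sampling (TS$^2$), and the family of Sampling With Confidence (SWC)
rules. For rewards in $[0,C]$, squared confidence radius $\gamma_T$ and squared
eluder coefficient $d_E$, it bounds both the reverse- and the forward-KL regret by
\begin{align}
&\widetilde O\Bigl(\min\bigl\{\sqrt{(1+\gamma_T)d_ET},\ \beta(1+\gamma_T)d_E\bigr\}\Bigr)
&&\text{for UCS and TS$^2$},\label{eq:target1}\\
&\widetilde O\bigl(\beta e^{\beta C}(1+\gamma_T)d_E\bigr)
&&\text{for SWC}.\label{eq:target2}
\end{align}
The theorem and these formulations of the algorithms are theirs. This paper
supplies a simpler proof.

\paragraph{Where the difficulty lies.}
Confidence sets control the reward error only at the actions the learner draws.
The KL divergence also depends on the target distribution, which may put its mass
elsewhere. Five lemmas bridge this gap in~\cite{pr}, with separate frequentist and
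Bayesian arguments. Comparing the two densities directly would be quick, but it
costs a factor $e^{2\beta C}$, which is too much for either
\eqref{eq:target1} or \eqref{eq:target2}.

\paragraph{A free constant.}
We bound the sum of the two divergences. In this sum the log-partition functions
cancel, so any constant $\lambda$ may be put in their place. Let $c$ be the
logarithm of the ratio of the partition functions. The choice $\lambda=c$ leads to
a difference of squares, and the choice $\lambda=e^c-1$ leads to a product of two
factors whose sum does not involve $c$. Table~\ref{tbl} shows what these two
observations replace.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.47\linewidth}p{0.25\linewidth}@{}}
\toprule
\textbf{Estimate} & \textbf{Proof in \cite{pr}} & \textbf{Proof here}\\
\midrule
Linear bounds
& Three separate estimates (Lemmas 2, 3 and 5)
& $\lambda=0$\\[3pt]
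Quadratic, UCS
& Taylor's theorem along a path of tilted measures, a third-moment covariance
  bound and a differential inequality (Lemmas 2--4)
& $\lambda=c$ and\newline $(h-c)(h+c)\le h^2$\\[3pt]
Quadratic, TS$^2$
& Convexity of the cumulant generating function and a recentering of second
  moments (Lemma 6)
& Same inequality as UCS\\[3pt]
Quadratic, SWC
& As for UCS
& $\lambda=e^c-1$ and\newline $4xy\le(x+y)^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Two routes from reward error to KL divergence.}}
\label{tbl}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We show that the symmetrized KL divergence is at most the squared
overestimate of the reward, averaged under the learner, plus the squared
underestimate, averaged under the target (Lemma~\ref{lem:kl}). Optimism makes the
second term vanish. Posterior sampling makes it equal to the first in expectation.
\item We deduce \eqref{eq:target1} and \eqref{eq:target2} under the original
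hypotheses, for the sum of the two regrets and with no hidden factors
(Theorem~\ref{thm:main}). The entire proof is in
Appendices~\ref{app:kl}--\ref{app:main} and takes about a page.
\end{itemize}

\section{Problem Setup}

We use the model of~\cite{pr}. Let $\cF=\{f_\theta:\theta\in\Omega\}$ be a class of
functions from an action space $\cA$ to $[0,C]$. In round $t\le T$ the learner sees
a set $\cA_t\subseteq\cA$, plays $A_t\in\cA_t$, and observes
$Y_t=f_\theta(A_t)+\varepsilon_t$, where the noise has conditional mean zero. The
history $H_t$ consists of the sets, actions and observations of earlier rounds. All
sets and functions that we integrate are assumed measurable. We write
$x_\pm=\max\{\pm x,0\}$.

\paragraph{Sampling regret.}
Fix $\beta>0$ and a probability measure $\mu$ on $\cA$ with $\mu(\cA_t)>0$, and let
$\mu_t=\mu(\cdot\mid\cA_t)$. The learner picks a function $g_t$ on $\cA_t$. Its
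policy and its target have the $\mu_t$-densities
\[
p_t\propto e^{\beta g_t},\qquad q_t\propto e^{\beta f_\theta}.
\]
Given $(\theta,H_t,\cA_t,g_t)$, the action $A_t$ is drawn from $p_t$. The expected
reverse and forward regrets, and their sum, are
\[
R_{\rm rev}=\frac1\beta\,\E\sum_{t=1}^T\KL(p_t\|q_t),\qquad
R_{\rm fwd}=\frac1\beta\,\E\sum_{t=1}^T\KL(q_t\|p_t),\qquad
R=R_{\rm rev}+R_{\rm fwd}.
\]
Both are nonnegative, so a bound on $R$ is a bound on each.

\paragraph{Confidence sets.}
Let $\cF_t\subseteq\cF$ be nonempty and determined by $(H_t,\cA_t)$. Put
\[
U_t(a)=\sup_{f\in\cF_t}f(a),\qquad L_t(a)=\inf_{f\in\cF_t}f(a),\qquad w_t=U_t-L_t.
\]
Let $\cE$ be the event that $f_\theta\in\cF_t$ for all $t\le T$, and let
$\delta=\mathbb P(\cE^c)$.

\paragraph{Algorithms.}
An \emph{SWC} rule chooses any $g_t$ with $L_t\le g_t\le U_t$ on $\cA_t$, and
\emph{UCS} is the SWC rule $g_t=U_t$. For these algorithms $\theta$ is fixed. For
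\emph{TS$^2$}, the parameter $\theta$ is drawn from a prior, which is included in
$\E$ and $\mathbb P$, and $g_t=f_{\tilde\theta_t}$ for a fresh draw $\tilde\theta_t$
from the posterior given $(H_t,\cA_t)$. Thus
\begin{equation}\label{eq:iid}
\text{under TS$^2$, the functions $g_t$ and $f_\theta$ are i.i.d.\ given $(H_t,\cA_t)$.}
\end{equation}

\section{Sampling Regret Decomposition}

The following lemma bounds the regret of one round. It is the only step that uses
the form of the Gibbs distribution.

\begin{lemma}[Symmetrized KL divergence of Gibbs densities]\label{lem:kl}
Let $f,g$ be bounded measurable functions on a space with probability measure
$\nu$, and let $p\propto e^{\beta g}$ and $q\propto e^{\beta f}$ be probability
densities with respect to $\nu$. Put $h=\beta(g-f)$ and $J=\KL(p\|q)+\KL(q\|p)$. Then
\begin{enumerate}
\item[(i)] $J\le \E_p[h_+^k]+\E_q[h_-^k]$ for $k=1$ and for $k=2$;
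\item[(ii)] $J\le \E_p[h^2e^{|h|}]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:kl}.

\paragraph{Optimism and posterior sampling.}
The first term in (i) is an error at an action the learner plays, so confidence
widths control it. The second is the cost of underestimating actions that the
target would play. UCS and TS$^2$ dispose of the second term in the two ways
described in the introduction. A general SWC rule has neither property, and for it
we use (ii), which involves only the learner's distribution.

\section{From Confidence Widths to Sampling Regret}

\subsection{Confidence Sets}\label{sec:conf}

The main theorem is stated for the least-squares sets of Russo and Van
Roy~\cite{rvr}. Let $\hat f_t\in\cF$ minimize $\sum_{s<t}(f(A_s)-Y_s)^2$, fix numbers
$0\le\gamma_1\le\dots\le\gamma_T$, and set
\begin{equation}\label{eq:conf}
\cF_t=\Bigl\{f\in\cF:\ \sum_{s<t}\bigl(f(A_s)-\hat f_t(A_s)\bigr)^2\le\gamma_t\Bigr\}.
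\end{equation}

To choose the radii we quote the same concentration result as~\cite{pr},
namely~\cite[Proposition~6]{rvr}. Suppose the noise is conditionally
$\sigma$-sub-Gaussian, and let $N(\alpha)$ be the $\alpha$-covering number of $\cF$
in the supremum norm. For $\alpha>0$ and $\eta\in(0,1)$, the radii
\[
\gamma_t=8\sigma^2\log\frac{N(\alpha)}{\eta}
+2\alpha t\Bigl(8C+\sqrt{8\sigma^2\log(4t^2/\eta)}\Bigr)
\]
give $\delta\le2\eta$ under any adaptive choice of actions. The Kolmogorov dimension
is $\dim_K(\cF)=\limsup_{\alpha\downarrow0}\log N(\alpha)/\log(1/\alpha)$. Taking
$\alpha=1/T$ and $\eta=1/(2T)$ therefore gives, for fixed $\cF$, $\sigma$ and $C$,
\begin{equation}\label{eq:radius}
\delta\le 1/T,\qquad \gamma_T=O\bigl((1+\dim_K(\cF))\log T\bigr).
\end{equation}
This result is used only for the last sentence of Theorem~\ref{thm:main}.

\subsection{The Eluder Coefficient and the Squared Error}

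The squared eluder coefficient $d_E=\operatorname{EC}^{\rm sq}(1,\cF,T)$
of~\cite{pr} is
\begin{equation}\label{eq:eluder}
d_E=\sup\ \sum_{t=1}^T
\frac{\bigl(f_t(a_t)-f'_t(a_t)\bigr)^2}{1+\sum_{s<t}\bigl(f_t(a_s)-f'_t(a_s)\bigr)^2},
\end{equation}
where the supremum is over all sequences $a_t\in\cA$ and $f_t,f'_t\in\cF$. Write
\[
\Delta_t=g_t-f_\theta,\qquad D=(1+4\gamma_T+2T\delta)\,d_E.
\]

\begin{proposition}\label{prop:error}
With the sets \eqref{eq:conf}, TS$^2$ and every SWC rule satisfy
$\Delta_t^2\le\min\{C^2,d_E\}$ on $\cA_t$, and
\[
\E\sum_{t=1}^T\Delta_t(A_t)^2\le D.
\]
\end{proposition}

This is the usual width argument, as in~\cite[Proposition~1]{pr}, with the failure
event also charged to $d_E$. Appendix~\ref{app:error} gives it in full.

\subsection{General Regret Guarantees}

\begin{theorem}[Explicit form of {\cite[Theorem~5]{pr}}]\label{thm:main}
With the sets \eqref{eq:conf}, for every $\beta>0$ and $T\ge1$,
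\[
R_{\rm rev}+R_{\rm fwd}\le
\begin{cases}
2\min\bigl\{\sqrt{DT},\ \beta D\bigr\}&\text{for UCS and TS$^2$},\\[2pt]
\beta e^{\beta C}D&\text{for every SWC rule}.
\end{cases}
\]
If $\delta=O(1/T)$, then $D=O((1+\gamma_T)d_E)$, so \eqref{eq:target1} and
\eqref{eq:target2} hold in both KL directions. For sub-Gaussian noise, by
\eqref{eq:radius}, they hold with $\gamma_T=\widetilde O(1+\dim_K(\cF))$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, substitutes Proposition~\ref{prop:error} into
Lemma~\ref{lem:kl}.

\section{Limitations and Future Directions}

What is new here is the passage from reward error to KL divergence. The confidence
sets, the width argument and the order of the bounds are those of earlier work.
Evaluating $d_E$ for a given class is a separate question, treated
in~\cite[Proposition~2]{pr}. Our argument needs exact Gibbs sampling and, for
TS$^2$, an exact posterior. Since the posterior is used only through
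\eqref{eq:iid}, one may ask how much of that symmetry an approximate sampler has
to preserve.

\appendix

\section{Related Works}

The closest work is~\cite{pr}, which extends the finite-armed theory of~\cite{mas}.
It contains the only earlier proof we know of that covers all three algorithms and
both divergences.

\paragraph{Optimism in KL-regularized bandits.}
Zhao et al.~\cite{zhao} bound the reverse divergence of an optimistic policy by its
own mean squared reward error. They apply the mean value theorem between the two
reward functions and then prove a monotonicity property along the segment. Hong et
al.~\cite{hong} use an integral form of this argument. Ji et al.~\cite{ji} obtain
nearly matching upper and lower bounds for finitely many arms. The case $h\ge0$ of
Lemma~\ref{lem:kl}(i) gives this one-round estimate with no intermediate policy, and
it includes the forward divergence.

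\paragraph{Greedy sampling.}
Wu et al.~\cite{wu} and Wang et al.~\cite{wang} analyze greedy policies through
bounded likelihood ratios between Gibbs distributions. For reward feedback in
$[0,1]$, the bounds of~\cite{wang} carry a factor $e^{2\beta}$, where
\eqref{eq:target2} has $e^{\beta}$. Lee et al.~\cite{lee} derive quadratic error
bounds from strong convexity in a bilinear preference model, and convert them into
regret bounds under a coverage assumption.

\paragraph{Symmetrized divergence and posterior symmetry.}
The cancellation of partition functions in the symmetrized divergence is classical
for exponential families~\cite{kullback}. Aminian et al.~\cite{aminian} use it to
compute the generalization error of the Gibbs algorithm. In the present problem,
\cite[Lemma~6]{pr} already adds the two divergences in the analysis of TS$^2$, and
its proof shows $J\le\E_p[h^2]+\E_q[h^2]$. Lemma~\ref{lem:kl}(i) keeps only one sign
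of $h$ in each term, which is why it also applies to UCS. Our use of \eqref{eq:iid}
follows~\cite{rvr,pr}. Eluder coefficients of the type \eqref{eq:eluder} appear
in~\cite{zhang,zhao}.

\section{Pointwise Bounds on KL-Divergence}\label{app:kl}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Let $c=\log\int e^{\beta g}\,d\nu-\log\int e^{\beta f}\,d\nu$, so that
$\log(p/q)=h-c$. Since $\int(p-q)\,d\nu=0$,
\[
J=\int(p-q)\log\frac pq\,d\nu=\int(p-q)(h+\lambda)\,d\nu
\qquad\text{for every }\lambda\in\mathbb R.
\]
In each case we choose $\lambda$ and bound the last integrand.

\medskip\noindent\textbf{(i), $k=1$:}
Take $\lambda=0$. Then $(p-q)h\le ph_++qh_-$.

\medskip\noindent\textbf{(i), $k=2$:}
Take $\lambda=c$. We need only consider points where $(p-q)(h+c)>0$. Since $p-q$ has
the sign of $h-c$, at such a point $h-c$ and $h+c$ have the same sign, and so does
their average $h$. If this sign is positive, then $p-q\le p\log(p/q)=p(h-c)$ gives
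\[
(p-q)(h+c)\le p\,(h-c)(h+c)\le p\,h_+^2 .
\]
If it is negative, then $q-p\le q\log(q/p)=q(c-h)$ gives
\[
(q-p)(-h-c)\le q\,(h-c)(h+c)\le q\,h_-^2 .
\]

\medskip\noindent\textbf{(ii):}
Take $\lambda=e^c-1$, so that $q=pe^{-h}(1+\lambda)$. The inequality
$xy\le\bigl(\frac{x+y}2\bigr)^2$, valid for all real $x,y$, gives
\[
(p-q)(h+\lambda)=pe^{-h}\,(e^h-1-\lambda)(h+\lambda)
\le pe^{-h}\Bigl(\frac{e^h-1+h}{2}\Bigr)^2 .
\]
Both $|e^h-1|$ and $|h|$ are at most $|h|e^{h_+}$, so the right side is at most
$p\,h^2e^{2h_+-h}=p\,h^2e^{|h|}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

\begin{proof}
The term $t=1$ of \eqref{eq:eluder} shows that $(f(a)-f'(a))^2\le d_E$ for all
$f,f'\in\cF$ and $a\in\cA$. Both $g_t(a)$ and $f_\theta(a)$ lie between
$\inf_{f\in\cF}f(a)$ and $\sup_{f\in\cF}f(a)$, so $\Delta_t^2\le\min\{C^2,d_E\}$.

Fix a trajectory, and in \eqref{eq:eluder} take $a_t=A_t$ and any
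$f_t,f'_t\in\cF_t$. By \eqref{eq:conf} and the triangle inequality, every
denominator is at most $1+4\gamma_T$. Taking the supremum over each pair gives
\[
\sum_{t=1}^T w_t(A_t)^2\le(1+4\gamma_T)\,d_E .
\]

Let $\cG_t=\{f_\theta\in\cF_t\}$ for SWC, and $\cG_t=\{f_\theta\in\cF_t,\ g_t\in\cF_t\}$
for TS$^2$. On $\cG_t$ we have $|\Delta_t|\le w_t$. Also $\mathbb P(\cG_t^c)\le\delta$
for SWC, and $\mathbb P(\cG_t^c)\le2\delta$ for TS$^2$ by \eqref{eq:iid}. Hence
$\E[\Delta_t(A_t)^2]\le\E[w_t(A_t)^2]+2\delta d_E$, and we sum over $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $A_t$ is drawn from $p_t$, Proposition~\ref{prop:error} says that
$\E\sum_t\E_{p_t}[\Delta_t^2]\le D$. We apply Lemma~\ref{lem:kl} in each round, with
$\nu=\mu_t$ and $h=\beta\Delta_t$.

\medskip\noindent\textbf{SWC:}
As $|h|\le\beta C$, part (ii) gives $R\le\beta e^{\beta C}D$.

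\medskip\noindent\textbf{UCS and TS$^2$:}
For $k=1,2$, part (i) gives $R\le\beta^{k-1}(P_k+Q_k)$, where
\[
P_k=\E\sum_{t=1}^T\E_{p_t}\bigl[(g_t-f_\theta)_+^k\bigr],\qquad
Q_k=\E\sum_{t=1}^T\E_{q_t}\bigl[(f_\theta-g_t)_+^k\bigr].
\]
By Cauchy--Schwarz, $P_1\le\sqrt{TP_2}$ and $Q_1\le\sqrt{TQ_2}$. We already know that
$P_2\le D$, so it remains to show that $Q_2\le D$. For UCS, $(f_\theta-g_t)_+^2$
vanishes on $\cE$ and never exceeds $d_E$, so $Q_2\le T\delta d_E\le D$. For TS$^2$,
exchanging $g_t$ with $f_\theta$ also exchanges $p_t$ with $q_t$, so \eqref{eq:iid}
gives $Q_2=P_2\le D$.
\end{proof}

\section{Constants for Each KL Direction}

Nothing above depends on this appendix. On the way to their main theorem, Pedramfar
and Ravanbakhsh state three decompositions for arbitrary confidence sets, with
explicit constants for each direction~\cite[Theorems~2--4]{pr}. We check that a free
constant recovers these as well.

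\begin{proposition}
For any confidence sets, let $W_k=\E\sum_{t=1}^T w_t(A_t)^k$. Then
\[
\max\{R_{\rm rev},R_{\rm fwd}\}\le 2CT\delta+
\begin{cases}
\frac12\beta e^{\beta C}W_2&\text{for SWC},\\
\min\{W_1,\frac12\beta W_2\}&\text{for UCS},\\
\min\{W_1,\beta W_2\}&\text{for TS$^2$}.
\end{cases}
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:kl}(i) with $k=1$, no round contributes more than $2C$ to $R$. Use
this bound on $\cG_t^c$, and insert the indicator of $\cG_t$ into $P_k$ and $Q_k$.
Then $P_k\le W_k$. For UCS we have $Q_k=0$, which gives the bound with $W_1$. For
TS$^2$ the event $\cG_t$ is symmetric in $g_t$ and $f_\theta$, so $Q_k=P_k$ and
$R\le2\beta^{k-1}W_k+4CT\delta$. By \eqref{eq:iid}, $R_{\rm rev}=R_{\rm fwd}=R/2$.

The two bounds with a factor $\frac12$ follow from this claim, applied on $\cG_t$ with
$M=\beta C$ for SWC and $M=0$ for UCS: in the notation of Appendix~\ref{app:kl}, if
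$M\ge0$ and $h\ge-M$, then each divergence is at most $\frac12e^M\E_p[h^2]$. For the
reverse direction we argue as in~\cite{pr}:
\[
\KL(p\|q)=\E_p[h]+\log\E_p[e^{-h}]\le\E_p[h+e^{-h}-1]\le\tfrac12e^M\E_p[h^2].
\]
For the forward direction, put
\[
F(y)=\int_c^y(x+\lambda)e^{c-x}\,dx=(c+\lambda+1)-(y+\lambda+1)e^{c-y}.
\]
Since $q=pe^{c-h}$, we have $\E_p[F(h)]=c-\E_q[h]=\KL(q\|p)$ for every $\lambda$. Take
$\lambda=Mc_+$. Then $F\le0$ between $0$ and $c$, and it suffices to show that
$F(y)\le\frac12e^My^2$ for the other $y\ge-M$.
\begin{itemize}
\item If $c\le0$, then $F(y)\le\int_0^yxe^{c-x}\,dx\le\frac12e^My^2$.
\item If $y>c>0$, the integrand is at most $(1+M)x\le e^Mx$ on $[c,y]$.
\item If $y<0<c$, then $F(y)\le\int_0^{|y|}(s-Mc)e^{c+s}\,ds$. For $0\le s\le M$ this
integrand is at most $s(1-c)e^ce^s\le e^Ms$.\qedhere
\end{itemize}
\end{proof}

\end{document}
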